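\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{Defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{result}{Result}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{\textbf{When Can Sparse Portfolio Selection Attain the Bayes Oracle?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of assets by multiple testing in the $k$ factor model of Das and Sen, with $P$ assets, $n$ days of returns and a small proportion $p$ of non-null assets. Their optimality theorem concerns a fixed $k$ and a test that uses unknown parameters. We let $k$ grow at any rate, and take the sparsity, the slab covariance matrix and all idiosyncratic variances to be unknown. Put $d=k+1$, and let $L$ be the logarithm of the oracle's cut-off for the Bayes factor, so that $L\sim\log(1/p)$. Under mild conditions on $Pp$ and the losses, we prove that the risk of the Bayes oracle can be attained, uniformly over the unknown covariance and variances, if and only if
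\[
d+Pp\gg \frac{d^2\sqrt{\min(d,L)}\,\log L}{L}
\qquad\text{and}\qquad n\gg \max(d,L)\sqrt{\min(d,L)}.
\]
One step-up rule, with no tuning parameter, succeeds throughout this region. If the first relation is reversed, no rule improves in worst-case regret on selecting nothing. The chi-square statistic of Das and Sen can be uniformly optimal exactly when $d\ll(L/\log L)^{2/3}$.
\end{abstract}

\section{Introduction}

A portfolio with many assets is costly to trade, and its risk is hard to estimate. An investor who already holds the market therefore wants to add only the few assets that behave differently from it. Das and Sen \cite{DS} cast this as a multiple testing problem in a $k$ factor model. Each asset contributes one hypothesis about a vector of $d=k+1$ regression coefficients, and these vectors follow a spike and slab prior. The benchmark is the Bayes oracle, which knows every parameter of the model.

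Bogdan, Chakrabarti, Frommlet and Ghosh \cite{BCFG} call a rule asymptotically Bayes optimal under sparsity (ABOS) if its risk is asymptotically that of the oracle. For scalar normal means with known variance, they characterized the ABOS thresholds and proved the property for the Benjamini--Hochberg procedure \cite{BH}. Later work covers rates of convergence \cite{NR}, shrinkage priors \cite{DG,GTGC}, step-down procedures \cite{GC1} and one-factor dependence \cite{GC2}. There each hypothesis concerns one scalar. The main theorem of Das and Sen \cite[Theorem 2]{DS} treats vectors, through a chi-square statistic $\tilde S_i$ which ignores the slab covariance. It takes $d$ fixed and the variances known, and its threshold depends on unknown parameters.

For vectors there is a new difficulty. The slab has a shape as well as a size, and the oracle uses the shape to rank the assets. The idea of learning a multivariate test statistic from the pooled hypotheses appears in the BONuS procedure \cite{BONuS} and in AdaDetect \cite{MLMR}. These methods control the false discovery rate, and their power is studied in those papers and in \cite{CLK}. Butucea, Mammen, Ndaoud and Tsybakov \cite{BMNT} give recovery conditions for selecting groups of variables. Their benchmark is a minimax risk rather than an oracle that knows the shape. For scalar means with unknown variances, Ignatiadis and Roquain \cite{IR} match an oracle that knows the distribution of the variances, whereas the oracle of \cite{DS} knows the variances themselves.

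To our knowledge, it has not been determined when the multivariate oracle can be attained. We give a necessary and sufficient condition. With $L\sim\log(1/p)$, and $a\gg b$ meaning $a/b\to\infty$, it reads as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Dimension & Expected non-null assets & Days & Does $\tilde S_i$ suffice?\\
\hline
$d\ll (L/\log L)^{2/3}$ & no growth needed & $n\gg L\sqrt d$ & yes\\
$(L/\log L)^{2/3}\lesssim d\le L$ & $Pp\gg d^{5/2}(\log L)/L$ & $n\gg L\sqrt d$ & no\\
$d\ge L$ & $Pp\gg d^{2}(\log L)/\sqrt L$ & $n\gg d\sqrt L$ & no\\
\hline
\end{tabular}
\end{center}
The condition on $n$ disappears when the variances are known. The lower bounds apply to every rule. In the last two rows the critical number of non-null assets is of smaller order than the number of entries of the slab covariance.

Section \ref{sec:strategy} describes the selection problem. Section \ref{sec:method} gives the oracle and the new rule. Section \ref{sec:opt} proves the theorems, and Section \ref{sec:disc} discusses their scope. Three auxiliary results are proved in the Appendix.

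\section{Strategy}\label{sec:strategy}

We use the model of \cite{DS}. The excess returns of asset $i$ over $n$ days are
\begin{equation}
r_i=X\theta_i+\epsilon_i,\qquad \epsilon_i\sim N_n(0,\sigma_i^2I),\qquad i=1,\dots,P.
\end{equation}
The known $n\times d$ matrix $X$ has rank $d$. Its columns are the intercept, the market return and the other factors. An asset mimics the market when $\theta_i=\mu_0:=(0,1,0,\dots,0)^T$. Let $\nu_i$ be a Bernoulli($p$) label. Under the null hypothesis $\nu_i=0$ we have $\theta_i=\mu_0$. Under the alternative $\nu_i=1$ we have $\theta_i\sim N_d(\mu_0,\Omega)$. The pairs $(\nu_i,\theta_i)$ and the errors are all independent.

The strategy is to select the assets whose null hypotheses are rejected. A false selection costs $\delta_0$ and a missed asset costs $\delta_A$. The risk $R$ is the expected total cost.

\begin{remark}
Our $\Omega$ is $\Lambda_0^{-1}$ in \cite{DS}. We allow it to be any positive semidefinite matrix. The law of the data is continuous in $\Omega$ in total variation, so the results are unchanged if $\Omega$ must be positive definite.
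\end{remark}

\section{Methodology}\label{sec:method}

\subsection{Bayes oracle with discrete-mixture prior}

Define
\[
Y_i=\sigma_i^{-1}(X^TX)^{-1/2}X^T(r_i-X\mu_0),\qquad
\Gamma_i=\sigma_i^{-2}(X^TX)^{1/2}\,\Omega\,(X^TX)^{1/2}.
\]
In a suitable known orthonormal basis, $(r_i-X\mu_0)/\sigma_i$ has coordinates $Z_i=(Y_i,Y_i^\perp)$, where $Y_i^\perp\sim N_{n-d}(0,I)$ is independent of $(\nu_i,Y_i)$. Write $\Pb_\Gamma$ for the law of $Z=(Y,Y^\perp)$ when $Y\sim N_d(0,I+\Gamma)$. Then $Z_i$ has law $\Pb_0$ under the null and $\Pb_{\Gamma_i}$ under the alternative. The statistic of \cite{DS} is $\tilde S_i=\|Y_i\|^2$.

The log Bayes factor is
\[
\ell_\Gamma(y)=\tfrac12y^TQ_\Gamma y-\tfrac12\log\det(I+\Gamma),\qquad Q_\Gamma=I-(I+\Gamma)^{-1}.
\]
Under $\Pb_\Gamma$ write $Y=(I+\Gamma)^{1/2}\xi$ with $\xi$ standard normal. Then
\begin{equation}\label{eq:rep}
\ell_\Gamma(Y)=K(\Gamma)+\tfrac12(\xi^T\Gamma\xi-\tr\Gamma),\qquad
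K(\Gamma)=\tfrac12\{\tr\Gamma-\log\det(I+\Gamma)\}.
\end{equation}
This has mean $K(\Gamma)$ and variance $\|\Gamma\|_F^2/2$, where $\|\cdot\|_F$ is the Frobenius norm. Put
\[
f=(1-p)/p,\qquad \delta=\delta_0/\delta_A,\qquad L=\log(f\delta),\qquad s=Pp.
\]
A test $\varphi(Z)\in[0,1]$ for one asset has risk $e^L\E_0\varphi+1-\E_\Gamma\varphi$, in units of $p\delta_A$. The oracle minimizes this by rejecting when $\ell_\Gamma(Y)\ge L$. Its risk in these units is $1-\E_\Gamma(1-e^{L-\ell_\Gamma})_+$, and the excess risk of $\varphi$ is
\begin{equation}\label{eq:excess}
e(\varphi,\Gamma)=\E_\Gamma\Big[\big|\varphi-1\{\ell_\Gamma\ge L\}\big|\;\big|1-e^{L-\ell_\Gamma}\big|\Big].
\end{equation}
The total risk of the oracle is denoted by $R_{\rm opt}$. It is at most $s\delta_A$, the risk of selecting nothing.

\subsection{A step-up rule that searches over shapes}\label{sec:rule}

We estimate each variance under its null hypothesis, and set
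\[
\hat\sigma_i^2=\|r_i-X\mu_0\|^2/n,\qquad \hat Y_i=\hat\sigma_i^{-1}(X^TX)^{-1/2}X^T(r_i-X\mu_0).
\]
When the variances are known we use $\hat Y_i=Y_i$ instead.

Call a positive semidefinite matrix of Frobenius norm one a \emph{shape}. For each integer $\lambda\ge2$, fix a set $\mathcal N_\lambda$ of shapes which is a $\lambda^{-2}$-net of all shapes in that norm. By the volume bound we may take $|\mathcal N_\lambda|\le(1+2\lambda^2)^{d(d+1)/2}\le\lambda^{4d^2}$. For a shape $A$, average the Bayes factor over the size of the slab:
\begin{equation}\label{eq:T}
T_{\lambda,A}(y)=\log\Big(\lambda^{-3}\sum_{l=1}^{\lambda^3}\exp\ell_{(l/\lambda)A}(y)\Big).
\end{equation}
Under the null,
\begin{equation}\label{eq:null}
\Pb_0\{T_{\lambda,A}(\hat Y)\ge x\}\le e^{-x}\qquad\text{for all }x.
\end{equation}
Indeed, $v=\hat\sigma^2/\sigma^2=\|Z\|^2/n$ has mean one and is independent of $\hat Y=Y/\sqrt v$, which depends only on the direction of $Z$. Thus $\ell_G(\hat Y)=\E_0[\ell_G(Y)\mid\hat Y]$ for every positive semidefinite $G$. Jensen's inequality gives $\E_0e^{\ell_G(\hat Y)}\le1$, and Markov's inequality gives \eqref{eq:null}. For known variances the Jensen step is not needed.

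For each possible portfolio size $j=1,\dots,P$, define
\begin{gather*}
\lambda_j=2+\lfloor\log(P/j)\rfloor,\qquad
\tau_j=\max\big(\sqrt{\lambda_j},\lambda_j/\sqrt d\big),\qquad
h_j=1+\frac{d^2\log\lambda_j}{\max(d,j)},\\
a_j=12h_j+\sqrt{h_j\tau_j},\qquad x_j=\log(P/j)+a_j.
\end{gather*}
Let $\mathcal D_j=\{I/\sqrt d\}$ for $j\le d$ and $\mathcal D_j=\mathcal N_{\lambda_j}$ for $j>d$. In both cases
\begin{equation}\label{eq:size}
\log|\mathcal D_j|\le4jh_j.
\end{equation}

\noindent\textbf{The rule.} A pair $(j,A)$ with $A\in\mathcal D_j$ is \emph{feasible} if at least $j$ assets satisfy $T_{\lambda_j,A}(\hat Y_i)\ge x_j$. Take a feasible pair $(\hat\jmath,\hat A)$ with $\hat\jmath$ as large as possible, and select exactly $\hat\jmath$ of the assets satisfying its inequality. Ties are broken in any fixed way. If no pair is feasible, put $\hat\jmath=0$ and select nothing.

\medskip
For a single statistic, this is a Benjamini--Hochberg rule applied to Bayes factors, as in the e-BH procedure of Wang and Ramdas \cite{WR}. Choosing among statistics by their numbers of rejections is used in Double BONuS \cite{BONuS}, where synthetic nulls guard against overfitting. Here the search is paid for by the penalty $a_j$. The $j$ selected assets share the cost $\log|\mathcal D_j|$, so the penalty can be small even when the net is very large.

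\section{Asymptotic Optimality}\label{sec:opt}

All of $P,n,d,X,p,\delta_0,\delta_A$ may depend on an index $t\to\infty$. The letter $C$ denotes absolute constants. Define
\begin{equation}
\tau=\max\Big(\sqrt L,\frac L{\sqrt d}\Big),\qquad M=\max\big(L,\sqrt{dL}\big),\qquad
\Delta_1=\frac{d^2\log L}{(d+s)\tau},\qquad \Delta_2=\frac{M^2}{n\tau}.
\end{equation}
For $L\ge1$ we have $\sqrt L\le\tau\le L\le M$. The quantity $\tau$ is the smallest order of the standard deviation of $\ell_\Gamma$ when its mean is near $L$. The two conditions in the abstract are $\Delta_1\to0$ and $\Delta_2\to0$.

\medskip
\noindent\textbf{Assumption (B).} $p\to0$, $L\to\infty$, $\liminf s>0$, $\delta$ is bounded above, and $\log\delta=o(\tau)$.

\medskip
For a constant loss ratio this requires only $p\to0$ and $\liminf Pp>0$. For fixed $d$, the last condition is the condition $\log\delta=o(\log p)$ of \cite{BCFG}.

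\begin{Defn}
The regret of a rule is $\Reg=(R-R_{\rm opt})/(s\delta_A)$. The rule is uniformly ABOS if $\sup\Reg\to0$, the supremum being over all $\Omega$ and all $\sigma_1,\dots,\sigma_P>0$.
\end{Defn}

\begin{remark}
A uniformly ABOS rule has $R/R_{\rm opt}\to1$ along every parameter sequence with $\liminf R_{\rm opt}/(s\delta_A)>0$. This includes the verge of detectability, which is the regime of \cite{BCFG,DS}. Conversely $R/R_{\rm opt}\ge1+\Reg$, so each lower bound below produces a sequence along which ABOS fails in the usual sense.
\end{remark}

Theorems \ref{thm:upper}--\ref{thm:days} together show that, under (B), a uniformly ABOS rule exists if and only if $\Delta_1\to0$ and $\Delta_2\to0$. With known variances it exists if and only if $\Delta_1\to0$.

\begin{thm}\label{thm:upper}
Assume (B). If $\Delta_1\to0$ and $\Delta_2\to0$, the rule of Section \ref{sec:rule} is uniformly ABOS. With known variances, $\Delta_1\to0$ suffices.
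\end{thm}

\begin{proof}
Let $N_1$ be the number of non-null assets, $U_*$ the number of them selected by the oracle, and $V$ the number of false selections of our rule. Then $R=\delta_0\E V+\delta_A(s-\E\hat\jmath+\E V)$ and $R_{\rm opt}\ge\delta_A(s-\E U_*)$. Hence
\begin{equation}\label{eq:dec}
s\Reg\le(1+\delta)\E V+\E U_*-\E\hat\jmath.
\end{equation}
Since $N_1$ is binomial with mean $s$,
\begin{equation}\label{eq:N1}
\E[N_1;N_1>u]\le s(s+1)/u\qquad(u>0).
\end{equation}
Fix a small $\varepsilon\in(0,1/2)$, and let $\mathcal J$ be the set of integers in $[\varepsilon s,s/\varepsilon]$. For large $t$ it is a nonempty subset of $\{1,\dots,P\}$. Uniformly in $j\in\mathcal J$, we have $\log(P/j)=L+o(\tau)$, $\lambda_j\sim L$ and $\tau_j\sim\tau$. Also $\max(d,j)\ge\varepsilon(d+s)/2$, so $\Delta_1\to0$ gives
\begin{equation}\label{eq:pen}
h_j=o(\tau),\qquad a_j/h_j\to\infty,\qquad x_j=L+o(\tau).
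\end{equation}
All the estimates below are uniform in $\Omega$ and the variances.

\emph{The rule selects enough assets.} If $\Omega=0$ then $U_*=0$ and \eqref{eq:power} below is trivial. Otherwise all the $\Gamma_i$ have the same shape $\Gamma_i/\|\Gamma_i\|_F$. For $j\in\mathcal J$, let $A_j$ be a nearest point to this shape in $\mathcal N_{\lambda_j}$ if $j>d$, and let $A_j=I/\sqrt d$ if $j\le d$. In the second case $h_j\ge d\log\lambda_j$. So $d\log L=o(\tau)$ along the indices $t$ for which this case occurs.

Let $U$ count the non-null assets with $T_{\lambda_j,A_j}(\hat Y_i)\ge\max_{j'\in\mathcal J}x_{j'}$ for every $j\in\mathcal J$. The number of distinct pairs $(\lambda_j,A_j)$ is bounded in terms of $\varepsilon$. Result \ref{res:power} in the Appendix and a union bound therefore give $\E U\ge\E U_*-o(s)$. If $U\in\mathcal J$, the pair $(U,A_U)$ is feasible, and so $\hat\jmath\ge U$. Using $U\le N_1$ and \eqref{eq:N1}, we obtain
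\begin{equation}\label{eq:power}
\E\hat\jmath\ge\E U_*-\varepsilon s-\varepsilon(s+1)-o(s).
\end{equation}

\emph{Few selections are false.} Fix $(j,A)$. The number of null assets with $T_{\lambda_j,A}(\hat Y_i)\ge x_j$ is a sum of independent indicators. By \eqref{eq:null} its mean is at most $\mu=je^{-a_j}$. By Chernoff's bound it is at least $u$ with probability at most $(e\mu/u)^u$. With \eqref{eq:size} this gives, for $0<\rho<1$,
\begin{equation}\label{eq:chern}
\Pb(\hat\jmath=j,\ V\ge\rho j)\le\exp\big\{4jh_j-\rho j\big(a_j-\log(e/\rho)\big)\big\}.
\end{equation}
The following five cases cover all outcomes.
\begin{enumerate}
\item If $\hat\jmath<\varepsilon s$, then $V\le\varepsilon s$.
\item If $V\le\varepsilon\hat\jmath$, then $V\le2\varepsilon N_1$, because $\hat\jmath-V\le N_1$.
\item Suppose $\hat\jmath\in\mathcal J$ and $V>\varepsilon\hat\jmath$. By \eqref{eq:pen} and \eqref{eq:chern}, the contribution to $\E V$ is eventually at most $\sum_{j\in\mathcal J}je^{-\varepsilon ja_j/2}=o(1)$.
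\item If $\hat\jmath>s/\varepsilon$ and $V\le\hat\jmath/2$, then $V\le N_1$ and $N_1>s/(2\varepsilon)$. By \eqref{eq:N1} the contribution is at most $2\varepsilon(s+1)$.
\item Suppose $V>\hat\jmath/2$. Since $h_j\ge1$ and $a_j\ge12h_j+\sqrt{\tau_j}$, \eqref{eq:chern} bounds the contribution by $\sum_{j=1}^Pje^{-j-\sqrt{\tau_j}/2}$. This tends to zero by dominated convergence, as $P\to\infty$ and hence $\tau_j\to\infty$ for each fixed $j$.
\end{enumerate}
Thus $\E V\le5\varepsilon(s+1)+o(1)$. Substitute this and \eqref{eq:power} in \eqref{eq:dec}. Since $\delta$ and $1/s$ are bounded, letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

\begin{thm}\label{thm:signals}
Assume (B), and let all $\sigma_i=1$. Consider any sequence of rules, possibly randomized, which may use every parameter except $\Omega$.
\begin{enumerate}
\item[(a)] If $\limsup\Delta_1>0$, then $\limsup\sup_\Omega\Reg>0$.
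\item[(b)] If $\Delta_1\to\infty$, then $\liminf\sup_\Omega\Reg\ge1$.
\end{enumerate}
\end{thm}

Selecting nothing has regret at most one, so the constant in (b) is exact.

\begin{proof}
Pass to a subsequence with $\Delta_1\ge c_0>0$. Then $d\log L\ge c_0\tau$, which forces $d\to\infty$ and $\tau=o(L)$. Fix $z\in\mathbb R$, $\eta\in(0,1)$ and $0<\kappa\le c_0/1024$. Let $q=\lfloor d/4\rfloor$. We use matrices $\Gamma=\psi\Pi$, where $\Pi$ is an orthogonal projection of rank $q$ and $\psi>0$ solves $K(\psi\Pi)=L-z\tau$. Every such $\Gamma$ arises from some $\Omega$. Say that a test $\varphi(Y)$ \emph{fits} $\Pi$ if
\begin{equation}\label{eq:fit}
\E_0\varphi\le e^{-L}\qquad\text{and}\qquad
\E_{\psi\Pi}[\varphi\,;\ \ell_{\psi\Pi}\le L+\kappa\tau]\ge\eta.
\end{equation}

\emph{A test that does not fit has positive excess risk.} Write $\ell=\ell_{\psi\Pi}$. By \eqref{eq:rep} and Result \ref{res:basic}(b), under $\Pb_{\psi\Pi}$ the variable $(\ell-L)/\tau$ has mean $-z$ and variance in $[1/C,C]$. Its law is free of $\Pi$. Along a further subsequence it converges to some $N(-z,\omega^2)$ with $\omega>0$. Therefore the event
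\begin{equation}\label{eq:window}
\mathcal E_\kappa=\{L+\sqrt\tau\le\ell\le L+\kappa\tau\}
\end{equation}
has limiting probability $\beta=\Pb\{0<N(-z,\omega^2)<\kappa\}>0$.

If the first condition in \eqref{eq:fit} fails, the risk of $\varphi$ exceeds one. Its excess risk is then at least $\E_{\psi\Pi}(1-e^{L-\ell})_+\ge\beta-o(1)$. If the second fails, restrict the expectation in \eqref{eq:excess} to $\mathcal E_\kappa$. In both cases, uniformly in $\varphi$ and $\Pi$,
\begin{equation}\label{eq:nofit}
e(\varphi,\psi\Pi)\ge\beta-\eta-o(1)\qquad\text{if $\varphi$ does not fit $\Pi$.}
\end{equation}

\emph{The data seldom produce a test that fits.} Result \ref{res:pack} gives a family of $N$ projections, with $\log N\sim d^2(\log L)/256$, of which no test fits more than $\sqrt N$. Draw $\Pi$ uniformly from this family. Let $D_i$ consist of the returns of the other assets, $Y_i^\perp$, and the randomization of the rule. Given $\Pi$, it is independent of $(\nu_i,Y_i)$. The decision on asset $i$ has the form $\varphi_{i,D_i}(Y_i)$, and the regret averaged over $\Pi$ equals
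\begin{equation}\label{eq:avg}
P^{-1}\sum_{i=1}^P\E\,e(\varphi_{i,D_i},\psi\Pi).
\end{equation}

The Kullback--Leibler divergence of $(1-p)\Pb_0+p\Pb_{\psi\Pi}$ from $\Pb_0$ is
\[
(1-p)\E_0\log(1-p+pe^\ell)+p\,\E_{\psi\Pi}\log(1-p+pe^\ell).
\]
The first term is nonpositive by Jensen's inequality. In the second we use $pe^L\le\delta$. Mutual information is at most the average divergence from any fixed law, so
\[
I(\Pi;D_i)\le s\big\{\log(1+\delta)+\E_{\psi\Pi}(\ell-L)_+\big\}.
\]
Let $\pi_i$ be the probability that $\varphi_{i,D_i}$ fits $\Pi$. It would be at most $N^{-1/2}$ if $\Pi$ and $D_i$ were independent. The data processing inequality thus gives Fano's bound $I(\Pi;D_i)\ge\frac12\pi_i\log N-\log2$. Since $s\tau/(d^2\log L)\le1/\Delta_1$, we get
\begin{equation}\label{eq:fano}
\max_i\pi_i\le\frac C{\Delta_1}\,\frac{\E_{\psi\Pi}(\ell-L)_+}{\tau}+o(1).
\end{equation}

For (a), take $z>0$. The inequality $(u-z)_+\le u^2/(4z)$ gives $\E_{\psi\Pi}(\ell-L)_+\le C\tau/z$. Choose $z$ so large that \eqref{eq:fano} is eventually at most $1/2$, and take $\eta=\beta/2$. By \eqref{eq:nofit}, the average regret \eqref{eq:avg} is at least $\beta/4-o(1)$.

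For (b), $c_0$ may be arbitrarily large, and \eqref{eq:fano} tends to zero for every fixed $z$. Take $z=-u$ and $\kappa=2u$ with $u>0$. Chebyshev's inequality gives $\beta\ge1-C/u^2$. So every subsequence has a further one along which \eqref{eq:avg} is at least $1-C/u^2-\eta-o(1)$. Let $u\to\infty$ and $\eta\to0$.
\end{proof}

\begin{thm}\label{thm:days}
Suppose $L\to\infty$ and $\limsup\Delta_2>0$. If the variances are unknown, no rule is uniformly ABOS, even if it may use $p$ and $\Omega$.
\end{thm}

\begin{proof}
Pass to a subsequence with $\Delta_2\ge c_0>0$. Take $\Omega=\psi(X^TX)^{-1}$, where $K(\psi I)=L$. By Result \ref{res:basic}(b), $\psi d\asymp M$ and $\psi\sqrt d\asymp\tau$. Put $\varepsilon=8\kappa\tau/(\psi d)$. Then $\varepsilon\le C\kappa$ and $n\varepsilon^2\le C\kappa^2\tau/c_0$. Fix $\kappa>0$ so small that $\varepsilon\le1/2$ and $n\varepsilon^2\le2\kappa\tau$.

Write $\ell=\ell_{\psi I}$. Under $\Pb_{\psi I}$ we have $\ell=L+\frac\psi2(\|\xi\|^2-d)$. Along subsequences on which $\psi\sqrt d/\tau$ converges and $d$ is constant or tends to infinity, $(\ell-L)/\tau$ converges to a positive multiple of a centered chi-square or normal variable. The event \eqref{eq:window} therefore satisfies
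\begin{equation}\label{eq:iso}
\beta:=\liminf\Pb_{\psi I}(\mathcal E_\kappa)>0.
\end{equation}

Draw the precisions $\sigma_i^{-2}$ independently and uniformly from $\{1,1-\varepsilon\}$. The assets remain independent. Conditionally on the other assets and on any randomization, the decision on asset $i$ is a test $\varphi$ of the observable vector $Z^\circ=\sigma_iZ_i$. Let $e_1,e_2\ge0$ be its excess risks at the two precisions. It suffices to show that $e_1+e_2\ge\beta-o(1)$, uniformly in $\varphi$.

We may suppose $e_2\le1$. Then $\varphi$ has size at most $2e^{-L}$ under the null with precision $1-\varepsilon$. The log density of that null, relative to the null with precision one, is
\[
g=\frac\varepsilon2\|Z^\circ\|^2+\frac n2\log(1-\varepsilon).
\]
Under the alternative with precision one, $\|Z^\circ\|^2=\chi^2_n+\psi\|\xi\|^2$, where $\chi^2_n=\|\xi\|^2+\|Y^\perp\|^2$. On $\mathcal E_\kappa$ we have $\|\xi\|^2\ge d$. Since $\log(1-\varepsilon)\ge-\varepsilon-\varepsilon^2$, on this event
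\[
g\ge\frac\varepsilon2(\chi^2_n-n)+\frac{\varepsilon\psi d}2-\frac{n\varepsilon^2}2
\ge\frac\varepsilon2(\chi^2_n-n)+3\kappa\tau.
\]
The centered term has variance $n\varepsilon^2/2=o(\tau^2)$. Hence, outside an event of probability $o(1)$, $\mathcal E_\kappa$ implies $\ell-g\le L-\kappa\tau$. Now $e^{\ell-g}$ is the density of this alternative relative to the null with precision $1-\varepsilon$. So
\[
\E_{\psi I}[\varphi;\mathcal E_\kappa]\le e^{L-\kappa\tau}\cdot2e^{-L}+o(1)=o(1).
\]
By \eqref{eq:excess} and \eqref{eq:iso}, $e_1\ge\beta-o(1)$.
\end{proof}

We finally determine the range of validity of $\tilde S_i$. The condition $d\log L=o(\tau)$ is equivalent to $d=o\{(L/\log L)^{2/3}\}$.

\begin{thm}\label{thm:wald}
Suppose that the variances are known and $L\to\infty$.
\begin{enumerate}
\item[(a)] Let $d\log L=o(\tau)$. The rule that rejects when $\tilde S_i\ge c_t^2$ is uniformly ABOS if and only if
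\begin{equation}\label{eq:wald}
f\delta\,\Pb(\chi^2_d\ge c_t^2)\to0\qquad\text{and}\qquad(c_t^2-2L)_+=o(\tau).
\end{equation}
The threshold $c_t^2=2L+2d\log L$ satisfies both conditions.
\item[(b)] If $d\log L\ne o(\tau)$, no non-random thresholds for the $\tilde S_i$ give a uniformly ABOS rule, even if they depend on $i$ and on all the parameters.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Since $\ell_\Gamma(y)\le\|y\|^2/2$, the excess risk for any asset is at most
\[
e^L\Pb(\chi^2_d\ge c_t^2)+\Pb_\Gamma(L\le\ell_\Gamma<c_t^2/2).
\]
Sufficiency follows from Result \ref{res:basic}(c). At $\Omega=0$ the regret equals the first term, so the first condition is necessary. Suppose $c_t^2\ge2L+4\kappa\tau$ along a subsequence, for some $\kappa>0$. Take all $\Gamma_i=\psi I$ with $K(\psi I)=L$, so that $\psi\asymp L/d$. On $\mathcal E_\kappa$,
\[
\|Y\|^2\le(1+1/\psi)\{2L+2\kappa\tau+d\log(1+\psi)\}=2L+2\kappa\tau+o(\tau).
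\]
The test thus accepts on $\mathcal E_\kappa$. By \eqref{eq:excess} and \eqref{eq:iso}, its regret stays away from zero.

The stated threshold is eventually between $d$ and $3L$. The Chernoff bound $\Pb(\chi_d^2\ge u)\le(eu/d)^{d/2}e^{-u/2}$, valid for $u\ge d$, bounds the first expression in \eqref{eq:wald} by $(3e/L)^{d/2}\to0$.

(b) Along a subsequence, $d\log L\ge c_0\tau$. This is all that \eqref{eq:nofit} and Result \ref{res:pack} require. Use them with $z=0$ and $\eta=\beta/2$. A rotation invariant test that fits one projection of rank $q$ fits all of them, which Result \ref{res:pack} excludes. So it fits none, and its excess risk is at least $\beta/2-o(1)$.
\end{proof}

\begin{remark}
Two statements in \cite{DS} need amendment even for fixed $d$, and we have used neither. Take $d=2$. For $\Gamma_i=LI$, the threshold $c_t^2=2L-\sqrt L$ meets the conditions of their Theorem 2, but $f\delta\,\Pb(\chi^2_2\ge c_t^2)=e^{\sqrt L/2}\to\infty$. A condition on the type I risk, as in \eqref{eq:wald} and \cite[Theorem 3.2]{BCFG}, is needed. For $\Gamma_i=\operatorname{diag}(L^{3/2},L^{1/2})$ their Assumption (A) holds, but the type II error of the oracle tends to zero. So the positive limit in their Theorem 1 needs a further condition on the eigenvalues.
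\end{remark}

\section{Discussion}\label{sec:disc}

Both conditions compare a cost with the scale $\tau$ on which the oracle's log Bayes factor fluctuates. Ignoring the shape of the slab costs about $d\log L$ per selected asset. Learning it costs about $d^2\log L$ in total, shared among about $Pp$ assets. Estimating an asset's own variance costs about $M^2/n$. The oracle can be attained exactly when the cheaper treatment of the shape, and the estimation of the variance, both cost $o(\tau)$ per asset. For a fixed number of factors, the only requirement is $n\gg\log(1/p)$.

When $d\ll(L/\log L)^{2/3}$, the proof of Theorem \ref{thm:upper} also works with $\mathcal D_j=\{I/\sqrt d\}$ for every $j$. The rule is then a step-up procedure on the ordinary $F$ statistics. In general the search over shapes takes exponential time, and we do not know whether a polynomial time rule reaches the same boundary.

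Theorems \ref{thm:upper} and \ref{thm:signals} assume a bounded loss ratio. Uniform ABOS does not assert $R/R_{\rm opt}\to1$ when $R_{\rm opt}=o(s\delta_A)$. As in \cite{DS}, the errors are Gaussian and independent across assets. The results are asymptotic, and we have not tested the rule on simulated or market data.

\appendix
\section{Appendix}

We use the following case of the Carbery--Wright inequality \cite{CW}. If $H$ is a nonzero polynomial of degree at most two in a standard normal vector of any dimension, then
\begin{equation}\label{eq:CW}
\Pb\big\{|H|\le u(\E H^2)^{1/2}\big\}\le C\sqrt u\qquad(u>0).
\end{equation}

\begin{result}\label{res:basic}
Let $L\ge1$ and write $K=K(\Gamma)$.
\begin{enumerate}
\item[(a)] $\|\Gamma\|_F\le4K+1$ and $\tr\Gamma\le4K+2\sqrt{dK}$.
\item[(b)] Suppose $\Gamma=\psi\Pi$, where $\Pi$ is a projection of rank $q\ge d/8$, and $L/2\le K\le2L$. Then $\psi^2/(1+\psi)\asymp L/d$, $\psi\sqrt q\asymp\tau$ and $\psi d\asymp M$, with absolute constants.
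\item[(c)] For $0<\varepsilon<1$, $\sup_\Gamma\Pb_\Gamma(L\le\ell_\Gamma\le L+\varepsilon\tau)\le C\varepsilon^{1/4}$.
\end{enumerate}
\end{result}

\begin{proof}
For $\gamma\ge0$,
\begin{equation}\label{eq:elem}
\frac{\gamma^2}{2(1+\gamma)}\le\gamma-\log(1+\gamma)\le\min\Big(\frac{\gamma^2}{1+\gamma},\frac{\gamma^2}2\Big).
\end{equation}
So the eigenvalues of $\Gamma$ satisfy $\sum\gamma_l^2/(1+\gamma_l)\le4K$. This gives $\|\Gamma\|_F^2\le4K(1+\|\Gamma\|_F)$. By Cauchy--Schwarz it also gives $(\tr\Gamma)^2\le4K(d+\tr\Gamma)$. Part (a) follows.

The first relation in (b) is immediate from \eqref{eq:elem}. It implies $\psi\asymp\max(L/d,\sqrt{L/d})$, and hence the other two.

For (c), \eqref{eq:elem} gives $K\le\min(\|\Gamma\|_F^2/4,\sqrt d\,\|\Gamma\|_F/2)$. If $\|\Gamma\|_F\le\sqrt\varepsilon\,\tau$, then $K\le L/2$, and Chebyshev's inequality gives $\Pb_\Gamma(\ell_\Gamma\ge L)\le2\varepsilon\tau^2/L^2\le2\varepsilon$. Otherwise $\E_\Gamma(\ell_\Gamma-L)^2\ge\varepsilon\tau^2/2$, and we apply \eqref{eq:CW} to $\ell_\Gamma-L$.
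\end{proof}

\begin{result}\label{res:power}
Let $L\to\infty$, let $\lambda\sim L$ be integers, and let $x=L+o(\tau)$. Suppose that $\Delta_2\to0$ or that the variances are known. For $\Gamma\ne0$, let $A=A(\Gamma)$ be a shape such that either
\begin{enumerate}
\item[(i)] $\big\|A-\Gamma/\|\Gamma\|_F\big\|_F\le\lambda^{-2}$, or
\item[(ii)] $A=I/\sqrt d$ and $d\log L=o(\tau)$.
\end{enumerate}
Then $\sup_{\Gamma\ne0}\Pb_\Gamma\{\ell_\Gamma(Y)\ge L,\ T_{\lambda,A}(\hat Y)<x\}\to0$.
\end{result}

\begin{proof}
Fix $B>1$ and write $\Gamma=w\Gamma_0$. Here $w=1$ if $K(\Gamma)\le BL$, and otherwise $w>1$ is chosen so that $K(\Gamma_0)=BL$. Order terms may depend on $B$ but not on $\Gamma$. By Result \ref{res:basic}(a), $\|\Gamma_0\|_F=O(L)$ and $\tr\Gamma_0=O(M)$.

\emph{Step 1: approximation.} We show that one of the matrices $G=(l/\lambda)A$ in \eqref{eq:T} satisfies
\begin{equation}\label{eq:approx}
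\log\det(I+G)=O(M),\qquad \E_\Gamma\{\ell_{\Gamma_0}(Y)-\ell_G(Y)\}_+\le w\,o(\tau).
\end{equation}
In case (i) take $l=\lceil\lambda\|\Gamma_0\|_F\rceil$, which is eventually at most $\lambda^3$. Then $\zeta:=\|G-\Gamma_0\|_F\le\lambda^{-1}+\lambda^{-2}\|\Gamma_0\|_F=O(1/L)$. Hence $\log\det(I+G)\le\tr\Gamma_0+\sqrt d\,\zeta=O(M)$. The matrix
\[
D=Q_G-Q_{\Gamma_0}=(I+\Gamma_0)^{-1}(G-\Gamma_0)(I+G)^{-1}
\]
has $\|D\|_F\le\zeta$. With $J(G)=\frac12\{\log\det(I+G)-\tr Q_G\}$, we have
\[
\ell_G(Y)-\ell_{\Gamma_0}(Y)=\tfrac12(Y^TDY-\tr D)-\{J(G)-J(\Gamma_0)\}.
\]
The gradient of $J$ at $G$ is $\frac12G(I+G)^{-2}$, whose Frobenius norm is at most $\|G\|_F/2$. So $J(G)-J(\Gamma_0)=O(L\zeta)=O(1)$. The variable $Y^TDY-\tr D$ has mean $\tr(D\Gamma)$, of modulus at most $\zeta\|\Gamma\|_F$. Its standard deviation is at most $\sqrt2\,\zeta(1+\|\Gamma\|_F)$. Both are $O(w)$, which proves \eqref{eq:approx}.

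In case (ii) take $l=\lambda^3$, so that $G=(\lambda^2/\sqrt d)I$. Eventually $d\le L$ and $\lambda^2/\sqrt d\ge\|\Gamma_0\|_F$. Then $Q_G-Q_{\Gamma_0}$ is positive semidefinite. Therefore, pointwise,
\[
\ell_{\Gamma_0}-\ell_G\le\tfrac12\log\det(I+G)=O(d\log L)=o(\tau),
\]
and \eqref{eq:approx} holds again.

\emph{Step 2: the estimated variance.} Put $x'=\max(L,x+3\log\lambda)=L+o(\tau)$. For $T_{\lambda,A}(\hat Y)\ge x$ it is enough that $\ell_G(\hat Y)\ge x'$. Writing $\hat Y=Y/\sqrt v$, the latter is equivalent to
\begin{equation}\label{eq:stud}
\ell_G(Y)\ge x'+(v-1)\{x'+\tfrac12\log\det(I+G)\}.
\end{equation}
For known variances $v=1$. Otherwise $nv=\chi^2_n+\xi^T\Gamma\xi$, so $\E_\Gamma|v-1|\le\sqrt{2/n}+w\tr\Gamma_0/n$. The last term of \eqref{eq:stud} then has expected modulus $O(M/\sqrt n+wM^2/n)\le w\,o(\tau)$, because $M^2/n=o(\tau)$. Combine this with \eqref{eq:approx} and Markov's inequality. There is a sequence $\varepsilon_t\to0$, free of $\Gamma$, such that outside an event of probability at most $\varepsilon_t$,
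\begin{equation}\label{eq:imp}
\ell_{\Gamma_0}(Y)\ge L+w\varepsilon_t\tau\quad\Longrightarrow\quad T_{\lambda,A}(\hat Y)\ge x.
\end{equation}

\emph{Step 3: conclusion.} If $w=1$, then \eqref{eq:imp} and Result \ref{res:basic}(c) bound the required probability by $\varepsilon_t+C\varepsilon_t^{1/4}$.

If $w>1$, put $H_0=\ell_{\Gamma_0}(\xi)$ and $H_1=\ell_{\Gamma_0}((I+\Gamma_0)^{1/2}\xi)$. Since $Q_{\Gamma_0}$ and $\Gamma_0$ commute,
\[
\ell_{\Gamma_0}(Y)=wH_1-(w-1)H_0.
\]
We have $\E e^{H_0}=\E e^{-H_1}=1$, so $\Pb(H_0>L)+\Pb(H_1<-3L)\le2e^{-L}$. Also $\E H_1=BL$, so \eqref{eq:CW} gives $\Pb(|H_1|\le3L)\le CB^{-1/2}$. Outside these events $\ell_{\Gamma_0}(Y)\ge2wL$, and \eqref{eq:imp} applies. The upper limit of the supremum is therefore at most $CB^{-1/2}$. Let $B\to\infty$.
\end{proof}

\begin{result}\label{res:pack}
Suppose $L\to\infty$ and $d\log L\ge c_0\tau$ with $c_0>0$. Fix $z\in\mathbb R$, $\eta\in(0,1)$ and $0<\kappa\le c_0/1024$. Let $q=\lfloor d/4\rfloor$, and let $\psi$ solve $K(\psi\Pi)=L-z\tau$ for projections $\Pi$ of rank $q$. For large $t$ there are $N$ such projections, with $\log N\sim d^2(\log L)/256$, such that every test $\varphi:\mathbb R^d\to[0,1]$ fits at most $\sqrt N$ of them in the sense of \eqref{eq:fit}.
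\end{result}

\begin{proof}
The hypothesis gives $d\ge\sqrt L$ and $\tau\le L^{3/4}$ for large $t$. Put
\[
q'=\lfloor q/2\rfloor,\qquad \rho=\tfrac12L^{-1/8},\qquad N=\lfloor(2\rho)^{-qq'}\rfloor,\qquad b=\frac{\psi^2}{4(1+\psi)}.
\]
Then $\log N\sim d^2(\log L)/256$. By Result \ref{res:basic}(b), $qb\asymp L$.

\emph{Step 1: a separated family.} Let $\vartheta_1,\dots,\vartheta_q$ be the principal angles between the ranges of $\Pi$ and $\Pi'$, and put $W(\Pi,\Pi')=\prod_l\sin^2\vartheta_l$. Let the range of $\Pi'$ be spanned by a $d\times q$ standard Gaussian matrix $\Xi$. Then $W=\det\{\Xi^T(I-\Pi)\Xi\}/\det(\Xi^T\Xi)$ is Wilks' statistic. It is distributed as a product of independent variables
\[
B_l\sim{\rm Beta}\big(\alpha_l,q/2\big),\qquad \alpha_l=(d-q+1-l)/2,\qquad l=1,\dots,q;
\]
see \cite[Section 8.4]{And}. Since $\alpha_l>q$,
\[
\E B_l^{-q'}=\prod_{u=1}^{q'}\frac{\alpha_l+q/2-u}{\alpha_l-u}\le2^{q'}.
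\]
Markov's inequality gives $\Pb(W\le\rho^q)\le(2\rho)^{qq'}\le1/N$. We can therefore choose $N$ projections one at a time so that $W>\rho^q$ for every pair.

\emph{Step 2: identifying a member from a sample.} The eigenvalues of $\Pi+\Pi'$ are $1\pm\cos\vartheta_l$ and zeros. For two distinct members of the family, the Hellinger affinity of $N_d(0,I+\psi\Pi)$ and $N_d(0,I+\psi\Pi')$ is thus
\[
\frac{(1+\psi)^{q/2}}{\det\{I+\psi(\Pi+\Pi')/2\}^{1/2}}=\prod_{l=1}^q(1+b\sin^2\vartheta_l)^{-1/2}\le(1+b\rho)^{-q/2}.
\]
The inequality uses the convexity of $u\mapsto\log(1+be^u)$. Let
\[
m=\Big\lceil\frac{4\log N}{q\log(1+b\rho)}\Big\rceil.
\]
Partition $(\mathbb R^d)^m$ into the cells $\mathcal C_\Pi$ on which $\Pi$ is the maximum likelihood estimate within the family. The probability that a given wrong member has likelihood at least that of the true one is at most the $m$th power of their affinity. So, for $m$ independent draws from $N_d(0,I+\psi\Pi)$,
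\begin{equation}\label{eq:mle}
\Pb^m_{\psi\Pi}(\mathcal C_\Pi^c)\le N(1+b\rho)^{-mq/2}\le1/N.
\end{equation}

We next bound $m$. If $b\rho\ge L^{1/16}$, then $q\log(1+b\rho)\ge q(\log L)/16\ge(1-o(1))c_0\tau/64$. Otherwise
\[
q\log(1+b\rho)\ge\frac{qb\rho}{1+b\rho}\ge\frac{L^{13/16}}{C}\gg\tau.
\]
Also $\tau=o(\log N)$. In both cases it follows that
\begin{equation}\label{eq:m}
m\tau\le\big(256/c_0+o(1)\big)\log N.
\end{equation}

\emph{Step 3: counting.} Let $\mathcal F$ be the set of members that $\varphi$ fits, and put $\Phi(y_1,\dots,y_m)=\prod_l\varphi(y_l)$. For $\Pi\in\mathcal F$, \eqref{eq:fit}, \eqref{eq:mle} and a change of measure give
\[
\eta^m\le\E^m_{\psi\Pi}\big[\Phi\,;\ \ell_{\psi\Pi}(y_l)\le L+\kappa\tau\text{ for all }l\big]
\le\frac1N+e^{m(L+\kappa\tau)}\,\E_0^m[\Phi\,;\mathcal C_\Pi].
\]
The cells are disjoint, and $\E_0^m\Phi\le e^{-mL}$ if $\mathcal F$ is nonempty. Summing over $\mathcal F$ gives $|\mathcal F|\eta^m\le1+e^{m\kappa\tau}$. By \eqref{eq:m} and $\tau\to\infty$,
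\[
\log|\mathcal F|\le\log2+m\kappa\tau+m\log(1/\eta)\le\big(\tfrac14+o(1)\big)\log N,
\]
uniformly in $\varphi$. Hence $|\mathcal F|\le\sqrt N$ for large $t$.
\end{proof}

\end{document}
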